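# Traffic lights and the range of the clumping formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal alternates $\ell$ red and $\ell$ green slots, and a car arrives in each slot with probability $p<1/2$. We approximate the distribution of the longest line up to time $T$, starting from an empty line, with an explicit error bound that is uniform in $\ell$ and $p$. For fixed $\ell$ and $p$, this proves the clumping conjectures of Finch, Latouche, Louchard and Meini and gives the exact order of their error. For fixed $p$ and growing $\ell$, the conjectured formula is asymptotically correct at all times beyond $T$ if and only if $\ell=o(\sqrt{\ln T})$. A theta function corrects it at the threshold, and a sum of binomial tails replaces it for long cycles.

**Keywords:** traffic lights, maximum queue length, Poisson clumping, uniform error bounds.

## 1 Introduction

A signal shows red for $\ell$ time slots, then green for $\ell$ slots, and repeats this cycle forever. The numbers $A_t$ of cars arriving in successive slots are independent Bernoulli variables with mean $p\in(0,1/2)$. The length of the line obeys
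$$S_t=\max\{S_{t-1}+A_t-\mathbf 1[\text{slot } t \text{ is green}],\,0\},$$
with $S_0=0$ unless stated otherwise. We study $M_T=\max_{0\le t\le T}S_t$, and we write
$$q=1-p,\quad \rho=p/q,\quad \delta=q-p,\quad L=\ln(q/p),\quad \beta=\ell\delta^2,\quad \tau=T/(2\ell).$$

Finch and Louchard [5, 6] conjectured, for fixed $\ell$ and $p$, a law of the form
$$\mathbb P[M_T<k]\approx\exp(-\tau\chi\rho^{2k-\ell}),\tag{1}$$
along with expansions of the mean and the variance. Finch, Latouche, Louchard and Meini [4] obtain (1) for every $\ell$ from the Poisson clumping heuristic (Aldous [1]), with a constant expressed through quasi-birth-and-death matrices. They treat in the same way the maximum over the ends of cycles, and they leave two identities open:

- the constants for the two maxima differ by the factor $\rho^\ell$;
- the end-of-cycle constant is a simple multiple of $c^2$, where $c\rho^{2n}$ is the asymptotic stationary probability of finding $n$ cars at the end of a cycle.

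Throughout this paper we *define* $\chi=\ell q^2c^2$, which is the value conjectured in [6].

For a reflected random walk with a fixed step distribution, limits of Gumbel type are classical (Iglehart [11], Karlin and Dembo [12]), and the square of a Cramér constant is familiar from CUSUM theory (Siegmund [14]). We claim no novelty for the mere existence of such a limit. Mercier, Cellier and Charlot [13] and Grusea and Mercier [8] refine it by keeping the exact distribution of the supremum of the walk. Our rate $\lambda_k$ below has the same form as the exponent in [8, Theorem 2.4]. These are asymptotic statements about one fixed walk. Glynn and Whitt [7] let the load of a GI/G/1 queue tend to one, provided the horizon does not grow too fast.

Here $\ell$, $p$ and $T$ may all vary. We give a closed-form rate $\lambda_k$ such that, for $T\ge2\ell$, $\delta^2T\ge8$ and all integers $k\ge\ell p$,
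$$\bigl|\mathbb P[M_T<k]-e^{-\tau\lambda_k}\bigr|\le 30\,\frac{\ell}{T}+64\,\frac{\ln(\delta^2T)}{\delta^2T}.\tag{2}$$
Three conclusions follow from the analysis of $\lambda_k$.

1. For fixed $\ell$ and $p$, the conjectures above hold, and we find the exact order of the error in (1).
2. Suppose $p$ stays away from $0$ and $\delta^2T_0\to\infty$. Then (1) is asymptotically correct for all $T\ge T_0$ if and only if $\ell^2\delta^4=o(\ln(\delta^2T_0))$. At the threshold, its exponent must be multiplied by a theta function.
3. For fixed $p$ and $\ell$ proportional to $\ln T$, formula (1) misses even the leading order of $M_T$, except for a discrete set of proportionality constants.

Section 2 defines the clumps and Section 3 proves (2). Section 4 computes $\lambda_k$ and settles the two identities. Sections 5, 6 and 7 treat the three conclusions in turn, and the Appendix contains a lower bound on the error.

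## 2 The clump rate

We handle both maxima at once by observing the line after $a$ slots of each cycle, with $a\in\{0,\ell\}$. Put $M_T^{(\ell)}=M_T$, and let $M_T^{(0)}$ be the maximum of $S_t$ over the multiples $t\le T$ of $2\ell$.

In cycle $j$, let $\xi_j$ be the number of arrivals in the first $a$ slots, and let $X_j$ be the total number of arrivals minus $\ell$. Define
$$\sigma(i,j)=X_i+\dots+X_{j-1}+\xi_j\quad(i\le j),\qquad Q_n=\max_{1\le i\le j\le n}\sigma(i,j).$$
The line cannot shrink during red or grow during green, so $S_{2\ell j}=(S_{2\ell(j-1)}+X_j)^+$. The length observed in cycle $j$ is therefore $\max_{1\le i\le j}\sigma(i,j)$, and
$$Q_n\le M_T^{(a)}\le Q_{n+1},\qquad n=\lfloor\tau\rfloor\ge1.\tag{3}$$

Let $Z$ be the supremum of a random walk from $0$ with steps distributed as $X=X_1$, and note that $\mathbb EX=-\ell\delta$. Then $Z$ has the stationary end-of-cycle distribution, and so does $(Z+X)^+$. Let $D$ be distributed as $(Z+X)^-$, the unused capacity of a cycle. Generic variables such as $Z,Z',X,\xi,D$ are taken independent when they appear together. The identity $F(x^+)-F(x)=F(0)-F(-x^-)$ gives
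$$\mathbb EF(Z)-\mathbb EF(Z+X)=F(0)-\mathbb EF(-D)\tag{4}$$
whenever the expectations exist. In particular $\mathbb ED=\ell\delta$. We define
$$Y=Z+\xi,\qquad\lambda_k=\mathbb P[k\le Y<k+D].$$
This rate is positive for $k\ge1$.

Hoeffding's lemma [10] states that $\mathbb Ee^{\theta(A_t-p)}\le e^{\theta^2/8}$. It yields
$$\mathbb Ee^{\theta X}\le e^{\ell\theta^2/4-\theta\ell\delta},\qquad\mathbb Ee^{2\delta Z}\le2.\tag{5}$$
For the second bound, take $\theta=4\delta$ in the first. The maximal inequality for supermartingales gives $\mathbb P[Z\ge y]\le e^{-4\delta y}$, which we integrate.

Now extend the arrivals to all cycles $j\in\mathbb Z$. The sequence $Y_j=\sup_{i\le j}\sigma(i,j)$ is stationary, with the distribution of $Y$. The variables $W_j=\sigma(0,j)-\xi_0$, $j\ge0$, form a random walk with steps distributed as $X$, independent of $Y_0$.

Fix an integer $k$, and call the interval $[i,j]$ *high* if $\sigma(i,j)\ge k$. A *clump* is a connected component of the union of the high intervals in $\mathbb R$. Let $E_j$ be the event that $j$ is the right end of a clump, so that
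$$E_0=\{Y_0\ge k,\ \ Y_0+W_j<k\text{ for all }j\ge1\}.$$
Let $f_m$ be the probability that some high interval contains $[0,m]$.

**Lemma 2.1** *We have $\mathbb P[E_0]=f_0-f_1=\lambda_k$. If $k\ge ap$, then for all $m\ge0$,*
$$f_m-f_{m+1}\le\lambda_k,\qquad f_{m+1}\le4e^{-\beta m}.$$

**Proof** Let $B_m$ be distributed as $\sigma(0,m)$. It is a shifted binomial variable with mean $ap-m\ell\delta$. The variable $Y_0+W_m$ is distributed as $Z+B_m$. It is independent of $\sup_{j>m}(W_j-W_m)$, which is distributed as $X+Z'$ for a copy $Z'$ of $Z$. Hence
$$f_m=\mathbb P[Z+B_m+Z'\ge k],\qquad f_m-f_{m+1}=\sum_{y\ge k}\mathbb P[Z+B_m=y]\,\mathbb P[D>y-k].$$
The case $m=0$ is the first claim.

Since $B_{m+1}$ is distributed as $X+B_m$, (4) gives
$$\mathbb P[Z+B_m=y]-\mathbb P[Z+B_{m+1}=y]=\mathbb P[B_m=y]-\mathbb P[B_m=y+D].\tag{6}$$
A binomial mass function is non-increasing from its mean onwards, so (6) is non-negative for $y\ge ap$. Thus $f_m-f_{m+1}$ is non-increasing in $m$, and so it is at most $\lambda_k$.

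Finally, Markov's inequality with $\theta=2\delta$ and (5) give $f_{m+1}\le4e^{a\delta^2/2}e^{-\beta(m+1)}\le4e^{-\beta m}$. $\square$

## 3 Uniform approximation

We use Harris' inequality [9]: two events that are both decreasing in a family of independent variables are non-negatively correlated. Write $\lambda=\lambda_k$ and $u_n=\mathbb P[Q_n<k]$, with $u_0=1$.

**Lemma 3.1** *Let $k\ge\max(1,ap)$, let $m,n\ge1$, and put $\varepsilon=f_{m+1}$. Then*
$$-\frac{7m}{n}-\frac{n\varepsilon}{m}\ \le\ u_n-e^{-n\lambda}\ \le\ \frac mn+\varepsilon.$$

**Proof** Put $w=m\lambda+\varepsilon$. By Lemma 2.1, $f_1\le w$. Define $\bar u_n=\mathbb P[Y_1,\dots,Y_n<k]$, with $\bar u_0=1$. By stationarity,
$$d_n:=\bar u_n-\bar u_{n+1}=\mathbb P[Y_0\ge k;\ Y_1,\dots,Y_n<k].$$

*Upper bound.* The event $\{Y_1,\dots,Y_n<k\}$ is the intersection of $\{Q_n<k\}$ and $\{Y_0+W_j<k\text{ for }1\le j\le n\}$. Given $Y_0$, both are decreasing in the later arrivals, and the first is independent of $Y_0$. Harris' inequality gives
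$$d_n\ge\lambda u_n,\qquad(1-f_1)u_n\le\bar u_n\le u_n.\tag{7}$$
It follows that $\bar u_n\le(1-\lambda)^n$, and that
$$(n+1)\lambda u_n\le d_0+\dots+d_n\le1.\tag{8}$$
Hence $u_n\le\bar u_n+wu_n\le e^{-n\lambda}+m/n+\varepsilon$.

*Lower bound.* We first show that
$$d_{2m}\le w/m,\qquad\bar u_{2m}\ge1-3w.\tag{9}$$
Let $E'_j=\{Y_j\ge k;\ Y_{j+1},\dots,Y_{j+2m}<k\}\setminus E_j$. On $E'_j$, some high interval contains $[j,j+1]$, and its right end must exceed $j+2m$. The $m$ events $E'_j$ with $-m<j\le0$ are disjoint, and each forces a high interval to contain $[0,m+1]$. So $\mathbb P[E'_0]\le\varepsilon/m$, and $d_{2m}\le\lambda+\varepsilon/m=w/m$.

Next, suppose $Y_j\ge k$ for some $j\in[1,2m]$, and take the last such $j$. Either $E_j$ occurs or a high interval contains $[2m,2m+1]$. Thus $1-\bar u_{2m}\le2m\lambda+f_1\le3w$, and (9) is proved.

Put $x=nw/m$. As $e^{-x}\ge e^{-n\lambda}-n\varepsilon/m$, it suffices to show that $u_n\ge e^{-x}-7m/n$. If $w>1/8$, this holds because $e^{-x}\le1/(ex)\le3m/n$. Assume then that $w\le1/8$.

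We have $u_{i+j}\le u_iu_j$ by independence, and $\bar u_{i+j}\ge\bar u_i\bar u_j$ by Harris' inequality. By Fekete's lemma and (7), the two sequences have a common exponential rate $\vartheta<1$, with $\bar u_j\le\vartheta^j\le u_j$.

The high intervals inside $[2m+1,2m+j]$ are independent of $Y_0,\dots,Y_{2m}$, so $d_{2m+j}\le d_{2m}u_j$. Summing over $j\ge0$ and using (7), we get
$$\bar u_{2m}\le\frac{d_{2m}}{(1-f_1)(1-\vartheta)}.$$
With (9), this gives $1-\vartheta\le(w/m)(1+8w)\le1/4$. Since $-\ln(1-s)\le s+s^2$ on $[0,1/4]$, we obtain $-n\ln\vartheta\le x+12x^2m/n$. Therefore
$$u_n\ge\vartheta^n\ge e^{-x}-12x^2e^{-x}\,m/n\ge e^{-x}-7m/n.\qquad\square$$

**Theorem 3.2** *Let $\ell\ge1$, $0<p<1/2$ and $a\in\{0,\ell\}$. If $T\ge2\ell$ and $\delta^2T\ge8$, then for every integer $k\ge\max(1,ap)$,*
$$\bigl|\mathbb P[M_T^{(a)}<k]-e^{-\tau\lambda_k}\bigr|\le30\,\frac\ell T+64\,\frac{\ln(\delta^2T)}{\delta^2T}.$$

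**Proof** Let $n$ be $\lfloor\tau\rfloor$ or $\lfloor\tau\rfloor+1$, and put $N=n\beta$. Then $1/n\le4\ell/T$ and $2\le\delta^2T/4\le N\le\delta^2T$. Choose $m=\lceil2\beta^{-1}\ln N\rceil$, so that $\varepsilon\le4/N^2$ and $n/m\le N$. Lemma 3.1 gives
$$|u_n-e^{-n\lambda}|\le\frac7n+\frac{14\ln N+4}{N}.$$
Moreover $|e^{-n\lambda}-e^{-\tau\lambda}|\le\lambda e^{-\lfloor\tau\rfloor\lambda}\le2\ell/T$. We conclude by (3). $\square$

**Remark 3.3** The equality of the two blocks has played no role so far. With $r$ red and $g$ green slots and $(r+g)p<g$, put $2\ell=r+g$ and $\delta=g/\ell-2p$. Take $a\in\{0,r\}$, and let $X_j$ be the number of arrivals minus $g$. Theorem 3.2 then holds with the same proof. From here on the blocks are equal.

## 4 Spectral structure

For integers $j$ with $-\ell/2<j\le\ell/2$, put
$$t_j=\frac{2\pi j}\ell,\qquad\omega_j=e^{\mathrm it_j},\qquad\Delta_j=\sqrt{1-4pq/\omega_j},$$
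with the principal square root, and
$$\mu_j=\frac qp\cdot\frac{1+\Delta_j}{1-\Delta_j}=\frac{\omega_j(1+\Delta_j)^2}{4p^2}.$$
Both $|\Delta_j|^2$ and $\operatorname{Re}(\Delta_j^2)$ increase strictly with $|j|$. Hence so do $\operatorname{Re}\Delta_j$ and $|\mu_j|$, starting from $\Delta_0=\delta$ and $\mu_0=\rho^{-2}$. Direct calculation gives
$$q+p\mu_j=\frac{\omega_j(1+\Delta_j)}{2p},\qquad1-\frac1{\mu_j}=\frac{\delta+\Delta_j}{q(1+\Delta_j)},\qquad\frac{p\mu_j-q}{p\mu_j+q}=\Delta_j.\tag{10}$$

Thus $\mu_j$ solves $(q+pz)^2=\omega_jz$. The other solution, $\rho^{-2}/\mu_j$, lies in the closed unit disc. As in [4, Lemma 3.4], these $2\ell$ distinct numbers are the solutions of $\phi(z)=1$, where
$$\phi(z)=\mathbb Ez^X=z^{-\ell}(q+pz)^{2\ell}.$$
Put $\eta(z)=1-\mathbb Ez^{-D}$. The next lemma is the classical root factorisation for this walk.

**Lemma 4.1** *We have $\mathbb Ez^Z=\prod_j\dfrac{1-\mu_j}{z-\mu_j}=\sum_j\dfrac{c_j}{1-z/\mu_j}$, where*
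$$c_j=\Bigl(1-\frac1{\mu_j}\Bigr)\prod_{i\ne j}\frac{1-\mu_i}{\mu_j-\mu_i}=\frac{\eta(\mu_j)}{\ell\Delta_j}.\tag{11}$$
*In particular, $c=c_0$.*

**Proof** By (4), $(1-\phi(z))\,\mathbb Ez^Z=\eta(z)$ for $0<|z|\le1$. Since $0\le D\le\ell$, the function $z^\ell\eta(z)$ is a polynomial of degree at most $\ell$. It vanishes at the $\ell$ roots in the disc. Cancelling these roots and normalising at $z=1$ gives the product, and hence the first form of $c_j$.

The identity $(1-\phi(z))\,\mathbb Ez^Z=\eta(z)$ now holds between rational functions. Letting $z\to\mu_j$ gives $\eta(\mu_j)=c_j\mu_j\phi'(\mu_j)$, and $\mu_j\phi'(\mu_j)=\ell\Delta_j$ by (10). $\square$

**Theorem 4.2** *For $a\in\{0,\ell\}$ and every $k\ge1$,*
$$\lambda_k=\ell q\sum_{-\ell/2<j\le\ell/2}c_j^2\,\frac{\Delta_j(1+\Delta_j)}{\delta+\Delta_j}\,(q+p\mu_j)^a\,\mu_j^{-k}.\tag{12}$$
*The term $j=0$ equals $\chi\rho^{2k-a}$.*

**Proof** On the unit circle,
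$$\sum_{k\in\mathbb Z}\lambda_kz^k=\mathbb E\sum_{Y-D<k\le Y}z^k=(q+pz)^a\,\mathbb Ez^Z\,\frac{\eta(z)}{1-1/z}.$$
This rational function is bounded at infinity, and its only possible poles are $0$ and the $\mu_j$. It is therefore a polynomial in $1/z$ plus
$$\sum_j\frac{(q+p\mu_j)^a\,c_j\,\eta(\mu_j)}{(1-1/\mu_j)(1-z/\mu_j)}.$$
Extract the coefficient of $z^k$, and use (10) and (11). For $j=0$, note that $1+\delta=2q$ and $q+p\mu_0=1/\rho$. $\square$

**Corollary 4.3** *The matrix constants $\chi_\ell(p)$ of [4, Lemma 4.1] and $\widehat\chi_\ell(p)$ of [4, Lemma 5.2] satisfy*
$$\chi_\ell(p)=\rho^\ell\,\widehat\chi_\ell(p)=\ell q^2c^2.$$

**Proof** By its construction in [4], $\chi_\ell(p)$ is the limit of $\rho^{-2k}\sum_{k\le y<k+\ell}\mathbb P[Z=y]\,e_y$. Here $e_y$ is the probability that the unreflected walk started from $y$ never returns to $\{k,\dots,k+\ell-1\}$. This walk drifts to $-\infty$ and its jumps have size at most $\ell$. The sum is therefore $\mathbb P[E_0]=\lambda_k$, with $a=0$.

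Likewise, $\widehat\chi_\ell(p)$ is the limit of $\rho^{-2k}$ times the mean number of instants, in a stationary cycle, at which the line equals $k$ and its unreflected continuation never returns to $k$. Such an instant is followed by a downward step, hence by a green slot. There is exactly one in cycle $0$ if $E_0$ occurs with $a=\ell$, and none otherwise. The mean number is thus $\lambda_k$, with $a=\ell$.

Both limits are now given by Theorem 4.2. $\square$

Remark 4.2 of [4] prints the square identity with $2\ell$ in place of $\ell$. The factor $\ell$ is the one that agrees with [6] and with the worked case in [4, Appendix A].

## 5 Fixed cycle length

Denote the error of the clumping formula by
$$\mathcal E^{(a)}(T)=\sup_{k\in\mathbb Z}\bigl|\mathbb P[M_T^{(a)}<k]-\exp(-\tau\chi\rho^{2k-a})\bigr|.$$
For $\ell\ge2$, define $\alpha>0$ by $|\mu_1|=\mu_0^{1+\alpha}$. For $\ell=1$, put $\alpha=\infty$. Since $\phi(\rho^{-2})=1$, the maximal inequality gives
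$$\mathbb P[Z\ge y]\le\rho^{2y},\qquad\mathbb P[Y\ge y]\le\rho^{2y-a}.\tag{13}$$

**Theorem 5.1** *Fix $\ell$, $p$, $a$ and any initial length $S_0$. As $T\to\infty$,*
$$\mathcal E^{(a)}(T)=O\bigl(T^{-\alpha}+T^{-1}\ln T\bigr),$$
*and $O$ cannot be replaced by $o$.*

**Proof** By Theorem 4.2, $\lambda_k=\chi\rho^{2k-a}(1+O(\rho^{2\alpha k}))$. As $\lambda_k>0$, there is $\kappa>0$ such that both $\lambda_k$ and $\chi\rho^{2k-a}$ exceed $\kappa\rho^{2k}$ for all $k\ge1$. The two corresponding exponentials differ by
$$O\bigl(\tau\rho^{2k(1+\alpha)}\exp(-\kappa\tau\rho^{2k})\bigr)=O(T^{-\alpha}),$$
uniformly in $k\ge1$. For $S_0=0$, the upper bound follows from Theorem 3.2. The levels $k<\max(1,ap)$ are covered by monotonicity in $k$.

Starting from $S_0=s$ lowers $u_n$ by at most $\mathbb P[Q_n<k,\ s+\sup_j\sigma(1,j)\ge k]$. By Harris' inequality, (8) and (13), this is at most $u_n\mathbb P[Y\ge k-s]=O(1/n)$, uniformly in $k\ge\max(1,ap)$. So the initial length affects neither claim.

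For $\alpha\ge1$, sharpness is proved in the Appendix. For $\alpha<1$, (12) gives
$$\frac{\lambda_k}{\chi\rho^{2k-a}}-1=\rho^{2\alpha k}\Bigl(\operatorname{Re}\bigl[A\,(|\mu_1|/\mu_1)^k\bigr]+o(1)\Bigr),\qquad A\ne0.$$
If $\ell=2$, both $A$ and $\mu_1$ are real. If $\ell\ge3$, $\mu_1$ is not real. In neither case does the real part tend to zero. Take $T=\lceil\rho^{-2k}\rceil$ and apply Theorem 3.2. $\square$

For $\ell=4$ and $p=0.4$, which is simulated in [4], one finds $\alpha\approx1.4$, so the error is $O(T^{-1}\ln T)$. For $\ell=30$ and $p=0.2$, one finds $\alpha\approx0.011$.

**Corollary 5.2** *Let $\mathcal G$ have distribution function $\exp(-e^{-x})$, and put $y=\ln(\tau\chi\rho^{-a})/(2L)$. Under the assumptions of Theorem 5.1, the distribution function, mean and variance of $M_T^{(a)}$ differ by $o(1)$ from those of $\lfloor y+\mathcal G/(2L)\rfloor$. Consequently,*
$$\mathbb EM_T^{(a)}=y+\frac\gamma{2L}-\frac12+\psi_1(y)+o(1),\qquad\operatorname{Var}M_T^{(a)}=\frac{\pi^2}{24L^2}+\frac1{12}+\psi_2(y)+o(1).$$
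*Here $\gamma$ is Euler's constant, the functions $\psi_1,\psi_2$ have period $1$, and both $\psi_1$ and $\psi_2+\psi_1^2$ have mean zero.*

**Proof** The probability that $\lfloor y+\mathcal G/(2L)\rfloor<k$ is exactly $\exp(-\tau\chi\rho^{2k-a})$. Both variables have upper tails $O(T\rho^{2k})$, by (13), and the negative part of the integer part has exponentially small moments. Sum the tail probabilities, using Theorem 5.1 for $1\le k\le2L^{-1}\ln T$. The moments of order $r=1,2$ then differ by $O((T^{-\alpha}+T^{-1}\ln T)\ln^rT)$. The means are $O(\ln T)$, so the first assertion follows.

Now write $\lfloor x\rfloor=x-\frac12+s(x)$. The function $s$ has period $1$, mean zero and mean square $1/12$. The expansions follow from $\mathbb E\mathcal G=\gamma$ and $\operatorname{Var}\mathcal G=\pi^2/6$, and the statements on mean values follow by averaging over $y$. $\square$

For $a=\ell$, these are the conjectures displayed in the introduction of [4], whose constant in that normalisation is $\chi\rho^{2-\ell}$. The values of $y$ for the two maxima differ by exactly $\ell/2$. This is the precise sense in which the shift proposed in [4, Eq. (32)] holds.

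## 6 Range of the clumping formula

From now on $a=\ell$ and $S_0=0$, and $\ell$ and $p$ may vary. We need estimates on the terms of (12) that are uniform in both.

**Lemma 6.1** *For all $\ell$, $p$ and $j$,*
$$c_0\ge\frac{4\delta}{3+4\beta},\qquad|c_j|\le\frac{20\delta}{3+4\beta},\qquad|1-\eta(\mu_j)|\le\frac3{3+4\beta}.$$
*In particular, $\chi(1+\beta)^2/\beta$ lies between two positive absolute constants.*

**Proof** Put $U=4\delta D$. Then $\mathbb EU=4\beta$ and $\mathbb EU^2\le16\delta^2\,\mathbb EX^2\le8\beta+16\beta^2$. Since $L\ge2\delta$, the Cauchy–Schwarz inequality gives
$$\eta(\mu_0)\ge\mathbb E(1-e^{-U})\ge\mathbb E\frac U{1+U}\ge\frac{(\mathbb EU)^2}{\mathbb EU+\mathbb EU^2}\ge\frac{4\beta}{3+4\beta}.$$
This proves the first bound, by (11). It also proves the third, because $|\mathbb E\mu_j^{-D}|\le\mathbb E\mu_0^{-D}$.

Next, $|\eta(\mu_j)|\le2$, and (10) gives $|\eta(\mu_j)|\le|1-1/\mu_j|\,\mathbb ED\le4\ell\delta|\Delta_j|$. Hence $|c_j|\le\delta\min(4,2/\beta)$, which implies the second bound. $\square$

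With a level $k$ we associate
$$K=(2k-\ell)\delta,\qquad x=\frac{k-\ell p}{\ell\delta}=\frac12+\frac K{2\beta},\qquad v=\frac{pqK}{\beta^2}.\tag{14}$$
We also need the theta function
$$\Theta(x,v)=\sum_{j\in\mathbb Z}e^{-2\pi^2j^2v-2\pi\mathrm ijx}=\frac1{\sqrt{2\pi v}}\sum_{m\in\mathbb Z}e^{-(x-m)^2/(2v)},$$
whose two forms are related by Poisson summation. On $v\ge v_0>0$, it is uniformly continuous and lies between two positive constants. It tends to $1$ as $v\to\infty$, uniformly in $x$.

**Lemma 6.2** *If $K\ge16$, then $|\lambda_k/(\chi\rho^{2k-\ell})-1|\le C/v$ for an absolute constant $C$. Along any sequence of $(\ell,p,k)$ with $pqK\to\infty$ and $v$ bounded away from zero,*
$$\frac{\lambda_k}{\chi\rho^{2k-\ell}}-\Theta(x,v)\to0.$$

**Proof** By (10) and (12),
$$\frac{\lambda_k}{\chi\rho^{2k-\ell}}=\sum_jr_j\,g_j^{2k-\ell}e^{-\mathrm ikt_j},\qquad g_j=\frac{1+\delta}{1+\Delta_j},\qquad r_j=\frac{c_j^2}{c_0^2}\cdot\frac{\Delta_j(1+\Delta_j)}{q(\delta+\Delta_j)}.\tag{15}$$
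The term $j=0$ equals $1$. Lemma 6.1 and $|\Delta_j|\le\sqrt2$ give $|r_j|\le125$.

We have $|\Delta_j|^4=\delta^4(1+s_j)$, where
$$s_j=16pq\,\delta^{-4}\sin^2(t_j/2)\ge64\,vj^2/K.$$
Also $(\operatorname{Re}\Delta_j)^2\ge(|\Delta_j|^2+\delta^2)/2\ge\delta|\Delta_j|$. The weighted inequality between arithmetic and geometric means now gives
$$\frac1{|g_j|}\ge\frac{1+\delta(1+s_j)^{1/8}}{1+\delta}\ge(1+s_j)^{\delta/16}.$$
For $K\ge16$, Bernoulli's inequality yields
$$|g_j|^{2k-\ell}\le(1+s_j)^{-K/16}\le\frac1{1+4vj^2}.\tag{16}$$
Summing over $j\ne0$ proves the first claim.

For the second claim, we may pass to subsequences. The case $v\to\infty$ is already settled, so assume that $v$ is bounded. Then $\beta\to\infty$, and hence $\ell\to\infty$. Fix $j$. We have $\Delta_j^2/\delta^2=1+O(1/\beta)$, and $\eta(\mu_j)\to1$ by Lemma 6.1. Thus $r_j\to1$.

The standard expansion
$$\ln\frac2{1+\sqrt{1-4z}}=\sum_{n\ge1}\binom{2n}n\frac{z^n}{2n},\qquad|z|<\tfrac14,$$
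gives $\ln g_j=\sum_nh_n(e^{-\mathrm int_j}-1)$, with $h_n=\binom{2n}n(pq)^n/(2n)$. Differentiating it, we find
$$\sum nh_n=\frac p\delta,\qquad\sum n^2h_n=\frac{pq}{\delta^3},\qquad\sum n^3h_n=\frac{pq(1+2pq)}{\delta^5}.$$
By Taylor's formula,
$$(2k-\ell)\ln g_j-\mathrm ikt_j=-2\pi\mathrm ijx-2\pi^2j^2v+O(v|j|^3/\beta).$$
So each term of (15) differs by $o(1)$ from the matching term of $\Theta(x,v)$. By (16), dominated convergence applies to the sum of these differences. $\square$

Let $k_*$ be the real solution of $\tau\chi\rho^{2k_*-\ell}=1$, which is where (1) locates the maximum. At $k_*$, the quantities (14) are
$$K_*=\frac{\delta\ln(\tau\chi)}L,\qquad x_*=\frac12+\frac{\ln(\tau\chi)}{2\ell\delta L},\qquad v_*=\frac{pq\ln(\tau\chi)}{\ell^2\delta^3L}.$$

**Theorem 6.3** *Fix $p_0>0$. Along any sequence of $(\ell,p,T)$ with $p_0\le p<1/2$, $\tau\chi\to\infty$ and $v_*$ bounded away from zero,*
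$$\sup_{k\in\mathbb Z}\Bigl|\mathbb P[M_T<k]-\exp\bigl(-\Theta(x_*,v_*)\,\tau\chi\rho^{2k-\ell}\bigr)\Bigr|\to0.$$

**Proof** Lemma 6.1 gives $\chi=O(\min(1,\beta))$. Hence $T/\ell$ and $\delta^2T$ tend to infinity, and the error in Theorem 3.2 tends to zero. Since $L/\delta$ is bounded for $p\ge p_0$, we also have $pqK_*\to\infty$.

Fix $A\ge2$, and consider the integers with $|k-k_*|\le A/\delta$. For these, $K=K_*+O(1)$, so eventually $k\ge\ell/2\ge\ell p$. Moreover $v/v_*\to1$ and $x-x_*=O(1/\beta)$.

Along a subsequence, either $v_*\to\infty$, or $v_*$ is bounded and $\beta\to\infty$. In both cases $\Theta(x,v)-\Theta(x_*,v_*)\to0$. Lemma 6.2 and Theorem 3.2 therefore give uniform convergence on this window.

At the two extreme integers of the window, $\tau\chi\rho^{2k-\ell}=\rho^{2(k-k_*)}$ is at least $e^{4(A-1)}$ and at most $e^{-4(A-1)}$, respectively. Both functions being compared are monotone in $k$, so letting $A\to\infty$ covers the remaining levels. $\square$

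**Corollary 6.4** *Fix $p_0>0$. Along any sequence of $(\ell,p,T_0)$ with $p_0\le p<1/2$ and $\delta^2T_0\to\infty$,*
$$\sup_{T\ge T_0}\mathcal E^{(\ell)}(T)\to0\quad\Longleftrightarrow\quad\ell^2\delta^4=o\bigl(\ln(\delta^2T_0)\bigr).$$
*For fixed $p$, the condition reads $\ell=o(\sqrt{\ln T_0})$.*

**Proof** By Lemma 6.1, $\tau\chi$ has the order of $\delta^2T/(1+\beta)^2$. Under the stated condition, any choice of $T\ge T_0$ gives $\ln(\tau\chi)\sim\ln(\delta^2T)$ and $v_*\to\infty$. Theorem 6.3 then applies, with $\Theta\to1$.

Conversely, suppose that $\ln(\delta^2T_0)\le A\beta^2$ along a subsequence, for some constant $A$. Then $\beta\to\infty$. Choose $T$ so that $x_*=\lceil A\beta\rceil$. Then $K_*\sim2A\beta^2$ and $v_*\sim2pqA$. As $\ln(\tau\chi)\ge2K_*$, we have $T\ge T_0$ eventually. Rounding $T$ up to an integer changes $x_*$ and $v_*$ by $o(1)$.

Now $\Theta(x_*,v_*)\ge1+2e^{-2\pi^2v_*}-o(1)$, which stays away from $1$. At $k=\lceil k_*\rceil$, the number $\tau\chi\rho^{2k-\ell}$ lies in $[p_0^2,1]$. By Theorem 6.3, $\mathcal E^{(\ell)}(T)$ does not tend to zero. $\square$

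In particular, if $p\to1/2$ with $\beta$ bounded, then (1) holds as soon as $\delta^2T\to\infty$, with no upper limit on the horizon.

## 7 Long cycles

When $\beta$ is large, the rate has a description that involves no roots. Put
$$b_k=\sum_{m\ge0}\mathbb P[B_m\ge k]=\sum_{m\ge0}\mathbb P\bigl[\operatorname{Bin}((2m+1)\ell,p)\ge k+m\ell\bigr].$$
The term of index $m$ corresponds to a line built during $m+1$ red blocks and the $m$ green blocks between them. The series converges by (5).

**Theorem 7.1** *For all $\ell$, all $0<p<1/2$ and all integers $k\ge\ell p$,*
$$(1-3e^{-\beta/6})\,b_k\le\lambda_k\le b_k.$$
*Hence (2) remains true with $b_k$ in place of $\lambda_k$, if $3e^{-\beta/6}$ is added to its right-hand side.*

**Proof** Summing (6) over $y\ge k$ and then over $m\ge0$ gives $\mathbb P[Y\ge k]=b_k-\mathbb Eb_{k+D}$. Since $\lambda_k=\mathbb P[Y\ge k]-\mathbb P[Y\ge k+D]$, it follows that
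$$b_k-2\,\mathbb Eb_{k+D}\le\lambda_k\le b_k.$$

For a $\operatorname{Bin}(N,p)$ variable, the ratio of the masses at $y+1$ and $y$ is $(N-y)p/((y+1)q)$. This is at most $e^{-s/N}$ when $Np+s\le y\le N$ with $s\ge0$. For $B_m$ at levels $y\ge\ell p+\ell\delta/4$, we may take $N=(2m+1)\ell$ and $s=(m+\frac14)\ell\delta$, so that $s/N\ge\delta/4$. Thus $b_{y+1}\le e^{-\delta/4}b_y$ at these levels. As $b$ is non-increasing,
$$b_{k+d}\le b_k\,e^{1/4+\beta/16-\delta d/4}\qquad\text{for all }d\ge0.$$

By (5) and Jensen's inequality,
$$\mathbb Ee^{-\delta D/4}\le\mathbb Ee^{\delta(Z+X)/4}\le2^{1/8}e^{\beta/64-\beta/4}.$$
Therefore $2\,\mathbb Eb_{k+D}\le3e^{-\beta/6}b_k$. The last statement follows from $z^{1-\epsilon}-z\le\epsilon$, valid for $z,\epsilon\in(0,1)$. $\square$

For $p\le u\le1$, let $I(u)=u\ln(u/p)+(1-u)\ln((1-u)/q)$, and put $I(u)=\infty$ for $u>1$. For $s\ge0$, let $h(s)$ be the largest $u\in[p,1]$ with $I(u)\le s$. The next result is a law of large numbers of Erdős–Rényi type [3].

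**Corollary 7.2** *Fix $p$. If $\ell\to\infty$ and $\ell^{-1}\ln T\to y\in(0,\infty)$, then in probability*
$$\frac{M_T}\ell\to\Phi(y)=\max_{m\ge0}\Bigl[(2m+1)\,h\Bigl(\frac y{2m+1}\Bigr)-m\Bigr].$$
*Formula (1) predicts the limit $\frac12+y/(2L)$. This equals $\Phi(y)$ when $y$ is an odd multiple of $\delta L$, and is strictly larger otherwise.*

**Proof** The maximum exists because $h(s)\to p<1/2$ as $s\to0$, and the term $m=0$ shows that $\Phi(y)>p$. For $z>p$, put $k=\lceil z\ell\rceil$ and $z_m=(z+m)/(2m+1)$. Note that $z_m>p$.

If $z<\Phi(y)$, then for some $m$ we have $z_m<1$ and $(2m+1)I(z_m)<y$. Stirling's formula gives $\ell^{-1}\ln\mathbb P[B_m\ge k]\to-(2m+1)I(z_m)$, so $\tau b_k\to\infty$.

If $z>\Phi(y)$, then all the numbers $(2m+1)I(z_m)$ exceed $y$, and they grow linearly with $m$. Chernoff's bound [2], $\mathbb P[B_m\ge k]\le e^{-\ell(2m+1)I(z_m)}$, gives $\tau b_k\to0$. Theorem 7.1 now proves the convergence.

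By Lemma 6.1, $k_*/\ell\to\frac12+y/(2L)$. The tangent to the strictly convex function $I$ at $q$ is $u\mapsto L(2u-1)$. Hence $h(s)\le\frac12+s/(2L)$, with equality exactly when $s=I(q)=\delta L$. Substituting this into $\Phi$ completes the proof. $\square$

## A Optimality of the term $T^{-1}\ln T$

Fix $\ell$, $p$ and $a$, and take $S_0=0$.

**Lemma A.1** *There is $\kappa>0$ such that, for every large $n$, some level $k$ satisfies $u_n^2-u_{2n}\ge\kappa\,n^{-1}\ln n$.*

**Proof** The difference $u_n^2-u_{2n}$ is the probability that $[-n+1,n]$ contains a high interval while neither $[-n+1,0]$ nor $[1,n]$ does. Let $k$ be the least integer with $2n\rho^{2k-a}\le1/2$. Let $s=\lceil4\beta^{-1}\ln n\rceil+1$, so that $f_s\le4n^{-4}$. Put
$$Y'=\max_{-s\le i\le0}\sigma(i,0),\qquad V'=\max_{1\le j\le s}W_j,\qquad\mathcal A=\{k/3\le Y'\le2k/3,\ Y'+V'\ge k\}.$$
If the two maxima are left untruncated, the corresponding event implies $\mathcal A$ unless a high interval contains $[-s,0]$ or $[0,s]$. By Lemma 4.1,
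$$\mathbb P[\mathcal A]\ge\sum_{k/3\le y\le2k/3}\mathbb P[Y=y]\,\mathbb P[Z\ge k-y]-2f_s\ge\kappa'\,\frac{\ln n}n$$
for some $\kappa'>0$.

On $\mathcal A$, there is a high interval in $[-s,s]$. A high interval contained in one of the two halves falls under at least one of three cases.

- It has length at least $s$. This has probability at most $2nf_s$.
- It avoids $[-s,s]$. This is independent of $\mathcal A$, and has probability at most $2n\,\mathbb P[Y\ge k]\le1/2$.
- It lies in $[-2s,0]$ or in $[1,2s]$. The first possibility is independent of $V'$ and the second is independent of $Y'$, while $\mathcal A$ forces $Y',V'\ge k/3$. By (13), the joint probability with $\mathcal A$ is $O(s\rho^{2k}\rho^{2k/3})=o(1/n)$.

Thus $u_n^2-u_{2n}\ge\frac12\mathbb P[\mathcal A]-o(1/n)$. $\square$

We have $u_n=\mathbb P[M^{(a)}_{T_n}<k]$ with $T_n=2\ell(n-1)+a$. Any exponential $F(n)=e^{-n\nu}$ with $\nu\ge0$ satisfies $F(n)^2=F(2n)$, and shifting $n$ by at most one changes it by $O(1/n)$, uniformly in $\nu$. Therefore
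$$2\,\mathcal E^{(a)}(T_n)+\mathcal E^{(a)}(T_{2n})\ge\kappa\,\frac{\ln n}n-O(1/n).$$
This completes the proof of Theorem 5.1. The argument applies to any choice of rates $\nu_k$ that does not depend on $T$. So no approximation of the form $e^{-\tau\nu_k}$ can remove the logarithm from (2).

## References

[1] D. Aldous. *Probability Approximations via the Poisson Clumping Heuristic.* Springer, 1989.

[2] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.* 23 (1952), 493–507.

[3] P. Erdős and A. Rényi. On a new law of large numbers. *J. Analyse Math.* 23 (1970), 103–111.

[4] S. Finch, G. Latouche, G. Louchard and B. Meini. Traffic lights, clumping and QBDs. *Stochastic Models* (2020), doi:10.1080/15326349.2020.1815547. Numbering refers to arXiv:1911.01134.

[5] S. Finch and G. Louchard. Conjectures about traffic light queues. arXiv:1810.03906.

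[6] S. Finch and G. Louchard. Traffic light queues and the Poisson clumping heuristic. arXiv:1810.12058.

[7] P. W. Glynn and W. Whitt. Heavy-traffic extreme-value limits for queues. *Oper. Res. Lett.* 18 (1995), 107–111.

[8] S. Grusea and S. Mercier. Improvements on the distribution of maximal segmental scores in a Markovian sequence. arXiv:1803.02769.

[9] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56 (1960), 13–20.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

[11] D. L. Iglehart. Extreme values in the GI/G/1 queue. *Ann. Math. Statist.* 43 (1972), 627–635.

[12] S. Karlin and A. Dembo. Limit distributions of maximal segmental score among Markov-dependent partial sums. *Adv. Appl. Probab.* 24 (1992), 113–140.

[13] S. Mercier, D. Cellier and F. Charlot. An improved approximation for assessing the statistical significance of molecular sequence features. *J. Appl. Probab.* 40 (2003), 427–441.

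[14] D. Siegmund. *Sequential Analysis: Tests and Confidence Intervals.* Springer, 1985.
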